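# The Limits of Combining Marginal Model Structures: Acyclic Designs and Undecidability

Claude

*Autonomous unpublished manuscript*

**Summary**

Suppose that model structures are given for several overlapping sets of variables. We ask whether some joint distribution has them as its marginal structures. If the sets form an acyclic design, and in particular if there are only two, this is so exactly when the structures agree on the overlaps. In general, however, no algorithm can answer the question. It is undecidable even when every structure is a three-variable chain $[ab][bc]$, and also for a bounded number of connected decomposable structures. This holds whether the joint distribution must be discrete and strictly positive or need only have a density. As a consequence, the implication problem for conditional independence is undecidable for strictly positive distributions, already for statements involving three variables each.

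Keywords: Conditional independence; Decomposable graph; Faithfulness; Marginal problem; Markov chain; Word problem

## 1 Introduction

A large graphical model often has to be assembled from models for smaller sets of variables. Kim (n.d., 2006) studies this task for model structures. Assuming that the given graphs are marginals of one decomposable graph, he grafts them together, first in pairs and then in sequence. Keret, Taeb and Shojaie (2026) treat arbitrary undirected graphs by integer programming. Both approaches presuppose a joint graph. When the structures come from different studies or experts, a statistical question comes first: can they all be true of one random vector?

For marginal *distributions* the corresponding question is classical. Vorob'ev (1962) shows that agreement on overlaps guarantees a joint distribution exactly when the design is acyclic. For other designs with finite state spaces, existence is a linear programming problem. Dawid and Lauritzen (1993) and Massa and Lauritzen (2010) develop ways of combining distributions and families of distributions. In our problem only the graphs are given, and the distributions have to be found.

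For example, the structures $[12][24]$ and $[23][34]$ are both marginals of $[12][23][34]$. Now add $[13][14]$. Any two of these three structures agree on their common variables. Together, however, they force the mutual informations to satisfy

$$I(X_1;X_4)\le I(X_2;X_4)\le I(X_3;X_4)\le I(X_1;X_4). \tag{1}$$

Equality throughout makes $X_2$ and $X_4$ independent given $X_1$, which the first structure denies. Cycles of this kind go back to Studený (1992). One might hope that a longer list of such obstructions would settle the problem. Our main result is that no effective test does, even for structures of this simplest form.

The closest earlier results concern the implication problem, which asks whether given conditional independence statements entail another one. Li (2023) and Kühne and Yashfe (2022) prove it undecidable for discrete variables, and Li (2024) does so for the statements of two Bayesian networks. These proofs encode groups by variables that are functions of other variables, so they depend on zero probabilities. They do not cover strictly positive distributions, the usual setting of log-linear and undirected graphical models. To our knowledge that case has remained open, and it is settled here.

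Our proof attaches a rewriting system to a family of chains and shows that a positive joint distribution exists exactly when certain classes of words are finite. It borrows two ideas from logic. One is Post's (1947) simulation of a deterministic machine by symmetric rules. The other is the passage from a terminating computation to a finite semigroup with zero, used by Gurevich (1966) and, for database dependencies, by Gurevich and Lewis (1982).

Section 2 gives notation and two lemmas, and section 3 solves the problem for acyclic designs. Section 4 derives the criterion for families of chains. Section 5 builds families that simulate a machine. The undecidability theorems follow in section 6, and section 7 discusses their scope.

## 2 Notation and basic notions

Graphs are finite and undirected, and we often write a graph as the list of its cliques. For a set $A$ of nodes of $\mathcal G$, the *marginal graph* $\mathcal G_A$ joins two nodes of $A$ if $\mathcal G$ has a path between them with no interior node in $A$. This is the node-subgraph of Kim (n.d.).

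Every random vector $X=(X_a)_{a\in V}$ considered as a joint model is assumed to have a density with respect to a product of $\sigma$-finite measures on standard Borel spaces. This includes discrete, continuous and mixed variables. We call $X$ *positive* if every $X_a$ has finitely many states and every combination of states has positive probability. We call it *regular Gaussian* if every $X_a$ is a finite-dimensional vector and $X$ is Gaussian with nonsingular covariance matrix. State spaces are not fixed in advance.

For disjoint sets, $A\perp B\mid S$ means that $X_A$ and $X_B$ are independent given $X_S$. A distribution is *Markov* to $\mathcal G$ if $A\perp B\mid S$ whenever $S$ separates $A$ from $B$ in $\mathcal G$. It is *faithful* to $\mathcal G$ if the converse holds as well.

**Definition 2.1** *Let $\mathcal G_1,\dots,\mathcal G_m$ be graphs on $V_1,\dots,V_m$, and let $V=\cup_i V_i$. A distribution of $X_V$* realizes *this family if $X_{V_i}$ is faithful to $\mathcal G_i$ for every $i$. The family is* consistent *if $\mathcal G_i$ and $\mathcal G_j$ have the same marginal graph on $V_i\cap V_j$ for all $i,j$.*

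A realizable family is consistent. Indeed, for $a,b\in S\subseteq V_i$, the nodes $a,b$ are nonadjacent in $(\mathcal G_i)_S$ exactly when $a\perp b\mid S\setminus\{a,b\}$.

The list $V_1,\dots,V_m$ is the *design*. It is *acyclic* if it has a junction tree, that is, a tree on $\{1,\dots,m\}$ in which $\{i:a\in V_i\}$ is connected for every $a$.

We use two standard properties (Geiger and Pearl, 1993; Lauritzen, 1996).

(P1) Let $X^{(1)},\dots,X^{(k)}$ be independent vectors with finitely many states, and define their *product* by $X_a=(X^{(1)}_a,\dots,X^{(k)}_a)$. A conditional independence holds for the product if and only if it holds for every factor. This is because conditional mutual information is additive over the factors.

(P2) For a positive or regular Gaussian distribution, $a\perp b\mid c$ and $a\perp c\mid b$ imply $a\perp b$.

If $(Y,Z)$ has density $r$ with respect to the product $P_Y\times P_Z$ of its marginals, put

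$$\operatorname{Aff}(Y,Z)=\int\sqrt r\;d(P_Y\times P_Z).$$

This Hellinger affinity is always finite, so we use it in place of the mutual information in (1). The next lemma is its familiar data processing inequality.

**Lemma 2.1** *Suppose that $Y'\perp Z\mid Y$ and that $\operatorname{Aff}(Y,Z)$ is defined. Then $\operatorname{Aff}(Y',Z)$ is defined and is at least $\operatorname{Aff}(Y,Z)$. Equality implies $Y\perp Z\mid Y'$.*

**Proof:** The triple $(Y',Y,Z)$ has density $r(y,z)$ with respect to $Q=P_{Y'Y}\times P_Z$. Hence $(Y',Z)$ has density $r'=E_Q[r\mid Y',Z]$. Jensen's inequality gives $E_Q\sqrt{r'}\ge E_Q\sqrt r$, with equality only if $r=r'$ almost surely. In that case the triple has density $r'(y',z)$ with respect to $Q$, which means $Y\perp Z\mid Y'$. □

The second lemma uses the classical signed solution of the marginal problem (see Kellerer, 1964).

**Lemma 2.2** *Fix finite state spaces, and let $p_i$ be a density for $X_{V_i}$ with respect to the uniform distribution, $i=1,\dots,m$. Suppose that these densities have the same marginals on overlaps and that $|p_i-1|<2^{-m}$ everywhere. Then they are the marginals of a positive distribution.*

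**Proof:** For nonempty $J\subseteq\{1,\dots,m\}$, let $p_J$ be the common marginal density on $\cap_{j\in J}V_j$. Put

$$p=\sum_{J\neq\emptyset}(-1)^{|J|+1}p_J .$$

Averaging over the variables outside $V_i$ turns $p_J$ into $p_{J\cup\{i\}}$. The terms then cancel in pairs, leaving $p_i$. Since the coefficients sum to one and $|p_J-1|<2^{-m}$, we have $p>0$. □

## 3 Combining structures on acyclic designs

**Theorem 3.1** *On an acyclic design, every consistent family of graphs is realized by a positive distribution. In particular, a pair of graphs is realizable if and only if it is consistent.*

For a single graph, faithful distributions are obtained by Geiger and Pearl (1993) as products of simple ones. We follow that plan, carrying each factor across the design.

**Proof:** A *thread* in a graph is a finite, possibly empty, set of real numbers labeled by nodes, such that consecutive numbers have equal or adjacent labels. Attach to the numbers random signs $\xi_s$ with probability function proportional to

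$$\prod_{s<s'\text{ consecutive}}\left(1+e^{-(s'-s)}\xi_s\xi_{s'}\right).$$

These signs form a symmetric Markov chain with correlations $e^{-|s-s'|}$. Let $X_a$ be the list of signs labeled $a$, a constant if there are none. This distribution is positive. It factorizes over the nodes and edges, so it is Markov to the graph.

If we keep only the numbers with labels in $S$, a thread in $\mathcal G$ becomes a thread in $\mathcal G_S$, whose distribution is the marginal of the original one. Conversely, every thread in $\mathcal G_S$ arises in this way. To see this, insert between consecutive numbers with distinct labels the interior nodes of a connecting path outside $S$.

Fix an index $k$ and a path in $\mathcal G_k$, regarded as a thread. Root the junction tree at $k$. Suppose that a thread has been chosen in $\mathcal G_j$, that $i$ is a child of $j$, and that $S_i=V_i\cap V_j$. Restrict the thread to $S_i$. By consistency the result is a thread in $(\mathcal G_i)_{S_i}$, and we extend it to a thread in $\mathcal G_i$.

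Now generate $X_{V_k}$ from its thread. Going down the tree, generate each $X_{V_i\setminus S_i}$ from its conditional distribution given $X_{S_i}$ under the thread in $\mathcal G_i$. By the junction property no variable is generated twice. We obtain a positive distribution whose marginal on each $V_i$ is Markov to $\mathcal G_i$.

Take the product of these distributions over all $k$ and all paths. It is positive, and by (P1) its marginals are Markov to the $\mathcal G_i$. Suppose that $S$ does not separate $A$ from $B$ in $\mathcal G_k$, and choose a path from $A$ to $B$ that avoids $S$. In the corresponding factor $X_S$ is constant, while $X_A$ and $X_B$ are dependent. By (P1), $A\perp B\mid S$ fails in the product. □

**Example 3.1** Let $\mathcal G_1=[125][345]$ and $\mathcal G_2=[136][246]$. Both marginal graphs on $\{1,2,3,4\}$ are complete, so the pair is realizable. Yet there is no combined structure in Kim's sense, that is, no graph $\mathcal H$ on $\{1,\dots,6\}$ with these two marginal graphs. Such an $\mathcal H$ could have no edge within $\{1,2,3,4\}$. The edges $12$ and $34$ of $\mathcal G_1$ would then force node $6$ to be adjacent to all four nodes, which would put the edge $13$ in $\mathcal G_1$. Thus structures can be statistically compatible although no joint graph produces them.

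Acyclicity is the exact condition on the pattern of overlaps. The *double* of a design is obtained by replacing each variable $a$ with two variables $a,a'$. Doubling preserves acyclicity.

**Theorem 3.2** *If a design is not acyclic, then its double carries a consistent family of decomposable graphs that no distribution realizes.*

**Proof:** See the Appendix.

## 4 Combining chains of three variables

We now allow any design but only the simplest structures.

**Definition 4.1** *Let $\mathcal T$ be a finite nonempty set of ordered triples of distinct variables. The* arcs *of a triple $(a,b,c)$ are the ordered pairs $ab$, $bc$ and $ac$. We call $\mathcal T$ a* chain system *if no pair of variables occurs as an arc in both orders. We identify $\mathcal T$ with the family of graphs $[ab][bc]$, $(a,b,c)\in\mathcal T$.*

Distinct triples of a chain system share at most two variables. Hence every chain system is consistent.

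Regard the variables as letters. Two nonempty words are *equivalent*, written $w\sim w'$, if one is obtained from the other by a sequence of replacements of consecutive letters

$$abc\longleftrightarrow ac,\qquad (a,b,c)\in\mathcal T. \tag{2}$$

Write $\langle w\rangle$ for the class of $w$. Equivalent words have the same first letter and the same last letter. In a word equivalent to an arc, any two consecutive letters form an arc.

**Theorem 4.1** *For a chain system $\mathcal T$ the following are equivalent.*

*(i) The class of every arc is finite.*

*(ii) A positive distribution realizes $\mathcal T$.*

*(iii) A regular Gaussian distribution realizes $\mathcal T$.*

**Proof:** Assume (ii) or (iii). Let $H_a$ be the space of centered functions of $X_a$ in the first case, and of centered linear functions in the second. For an arc $ab$, conditional expectation given $X_a$ defines a map $R_{ab}:H_b\to H_a$. It is an orthogonal projection between finite-dimensional spaces with $H_a\cap H_b=\{0\}$. So all these maps have norm at most some $\rho<1$.

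For $(a,b,c)\in\mathcal T$, the statement $a\perp c\mid b$ gives

$$R_{ab}R_{bc}=R_{ac}. \tag{3}$$

If $ab$ is equivalent to a word of length $k+1$, it follows that $\|R_{ab}\|\le\rho^k$. An infinite class contains arbitrarily long words, and would therefore give $R_{ab}=0$, that is, $a\perp b$. This contradicts faithfulness and proves (i).

Now assume (i). We first construct small nonzero matrices satisfying (3). Let $h(w)$ be the supremum of the lengths of the words in $\langle w\rangle$. Then $h(wb)\ge h(w)+1$ for every letter $b$. Let $L$ be the largest value of $h$ on an arc. Let $\Omega_a$ be the finite set of classes $\langle w\rangle$ such that $w$ ends in $a$ and $h(w)\le L$.

For an arc $ab$ and $0<\varepsilon<1$, define the $\Omega_a\times\Omega_b$ matrix

$$R_{ab}(\langle w\rangle,\langle w'\rangle)=\begin{cases}\varepsilon^{\,h(w')-h(w)}&\text{if } w'\sim wb,\\ 0&\text{otherwise.}\end{cases}$$

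Its entries are at most $\varepsilon$, and its entry at $(\langle a\rangle,\langle ab\rangle)$ is nonzero.

To verify (3), take $\langle w\rangle\in\Omega_a$ and note that $wbc\sim wc$. If $h(wc)>L$, then row $\langle w\rangle$ vanishes on both sides. Otherwise $h(wb)<h(wc)\le L$, so $\langle wb\rangle\in\Omega_b$. On both sides the row then has the single nonzero entry $\varepsilon^{h(wc)-h(w)}$, in column $\langle wc\rangle$.

For (ii), let $X_a$ take values in $\{-1,1\}^{\Omega_a}$. Give each triple the density

$$p_{abc}=(1+x_a^{\top}R_{ab}x_b)(1+x_b^{\top}R_{bc}x_c) \tag{4}$$

with respect to the uniform distribution. Under the uniform distribution $x_b$ has mean zero and identity covariance. By (3), the two-variable marginals of (4) are therefore

$$1+x_a^\top R_{ab}x_b,\qquad 1+x_b^\top R_{bc}x_c,\qquad 1+x_a^\top R_{ac}x_c,$$

and the one-variable marginals are uniform. Each two-variable marginal depends only on its arc, so the densities (4) agree on overlaps. They tend to $1$ as $\varepsilon\to0$. For small $\varepsilon$, Lemma 2.2 gives a positive joint distribution with these marginals.

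For (iii), take the covariance matrix with identity diagonal blocks, with blocks $R_{ab}$ and $R_{ab}^\top$ in positions $(a,b)$ and $(b,a)$ for each arc, and with zeros elsewhere. It is positive definite for small $\varepsilon$.

In both constructions each triple satisfies $a\perp c\mid b$, by (4) or by (3). No two of its variables are independent, because the three matrices are nonzero. By (P2), neither $a\perp b\mid c$ nor $b\perp c\mid a$ holds. Any remaining statement on three variables implies a pairwise independence. Thus the triple is faithful to $[ab][bc]$. □

Without positivity, an infinite class need not force an independence. The following obstruction, which extends (1), applies to all distributions.

**Lemma 4.1** *Let $(t,u,v)\in\mathcal T$, and suppose that $uv$ is equivalent to a word containing the consecutive letters $tv$. If a distribution satisfies $a\perp c\mid b$ for all $(a,b,c)\in\mathcal T$, then it satisfies $u\perp v\mid t$.*

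**Proof:** For a word $a_0\cdots a_k$ equivalent to $uv$, let $Y_0,\dots,Y_k$ be the Markov chain in which $(Y_{j-1},Y_j)$ is distributed as $(X_{a_{j-1}},X_{a_j})$. If three consecutive letters form a triple $(a,b,c)$ of $\mathcal T$, the corresponding $Y$'s are distributed as $(X_a,X_b,X_c)$. Omitting the middle one then gives the Markov chain of the shorter word. So the distribution of $(Y_0,Y_k)$ is unchanged by (2), and it equals that of $(X_u,X_v)$.

Take a word containing $tv$, and apply Lemma 2.1 on each side of that pair. This gives

$$\operatorname{Aff}(X_u,X_v)\ge\operatorname{Aff}(X_t,X_v).$$

Since $t\perp v\mid u$, Lemma 2.1 also gives the reverse inequality. Its equality case yields $u\perp v\mid t$. □

## 5 Chain systems that simulate a machine

A *two-counter machine* has finitely many labeled instructions. An instruction may add one to a counter, or do nothing, and pass control to a given label. Or it may test a counter, passing control to one label if the counter is zero, and otherwise subtracting one and passing control to another. Two further labels, *accept* and *reject*, stop the machine. Both counters start at zero.

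These machines simulate Turing machines (Minsky, 1967, chapter 14), and the accepting and rejecting Turing machines are recursively inseparable (Rogers, 1967, chapter 7). We use this in the following form.

(F) No algorithm halts on every two-counter machine and answers "yes" for all that accept and "no" for all that reject.

Fix a machine $M$. Call each possible outcome of an instruction a *transition*, and add an initial transition leading to the first instruction. By inserting idle instructions, we may assume that at most two transitions lead to any label.

A *state* $q$ is a transition together with a clock $\kappa(q)\in\mathbb Z_6$, which advances by one at each step. The initial transition is used with clock $0$ only and gives the state $q_0$. A state is *accepting* or *rejecting* if its transition leads to the corresponding label, and *active* otherwise. Each state has at most two successors and at most two predecessors. At most twelve states are rejecting.

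Following Minsky, we store the counters as the exponents of $2$ and $3$ in one integer $n$. We start from $n=11$. Each state has a ratio $\beta/\alpha$ in lowest terms. It is $2/1$ or $3/1$ for an addition, $5/2$ or $5/3$ for a subtraction, and $1/1$ otherwise.

Let $q$ be active and let $n$ be any positive multiple of $11$. The next state $q'$ is determined by $q$ and $n \bmod 6$. One step of the machine is

$$(q,n)\longmapsto(q',\beta n/\alpha),$$

where $\beta/\alpha$ is the ratio of $q'$. Here $\alpha$ divides $n$, $\alpha\le\beta$ and $\alpha+\beta\le 8$.

Each state $q$ has a *marker* letter $q^*$ and *cell* letters $q[i]$, $i\in\mathbb Z_{66}$. These are *left* letters if $\kappa(q)$ is odd and *right* letters if it is even. There are four extra letters: $t,u$ are left, and $v,z$ are right.

A *stack word* is a nonempty string of left letters followed by a nonempty string of right letters. We view it as two stacks whose tops meet in the middle, where they form the *top pair*. To *push* a letter is to insert it between the tops, so that it becomes the top of its own side. To *pop* is to delete a top that is not an end of the word. Every such move is a replacement $ac\to abc$ or $abc\to ac$, with $a$ left and $c$ right. We call $(a,b,c)$ the triple of the move.

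A stack word *represents* $(q,n)$ if the stack on the side of $q$ ends, reading upward, with

$$q^*,\ q[1],\ \dots,\ q[n],$$

and the top of the other stack is the marker of a predecessor of $q$. For $q=q_0$ we require instead that $n=11$ and that the other top be $u$. Consider three routines.

(R1) *Start.* From a word with top pair $tv$, push $u,q_0^*,q_0[1],\dots,q_0[11]$ in this order.

(R2) *Transfer.* Begin with a word representing $(q,n)$, where $q$ is active and $n$ is a positive multiple of $11$. Let the next state be $q'$, with ratio $\beta/\alpha$. Push $q'^*$ and set $i=n$, $j=0$. While $i>0$, compute

$$e=\alpha j-\beta(n-i). \tag{5}$$

If $e<\beta$, push $q'[j+1]$ and increase $j$ by one. Otherwise pop $q[i]$ and decrease $i$ by one.

(R3) *Restart.* From a word representing $(q,n)$, where $q$ is rejecting and $n$ is a positive multiple of $11$, push $z,t,v$ in this order.

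In (R2), a push raises $e$ by $\alpha$ and a pop lowers it by $\beta$. Hence

$$0\le e<\alpha+\beta\ \text{ always},\qquad 0\le e<\alpha\ \text{ after a pop}. \tag{6}$$

At the end $i=0$, and (6) gives $j=\beta n/\alpha$. The final word therefore represents $(q',\beta n/\alpha)$.

So the routines follow one another and simulate $M$. They stop at an accepting state, and after a rejecting state they return to the top pair $tv$.

Let $\mathcal T_M$ be the set of triples of all moves in all instances of these routines, whether or not $M$ reaches them. The first move of (R1) shows that $(t,u,v)\in\mathcal T_M$.

**Lemma 5.1** *(i) $\mathcal T_M$ is a chain system and can be computed from $M$. Each letter lies in at most $D$ triples, where $D$ is an absolute constant.*

*(ii) The top pair of a word occurring in the routines determines what happens next: which letter is pushed, which stack is popped, or that the process stops.*

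*(iii) In the routines, a pop is never followed directly by a pop.*

**Proof:** See the Appendix.

**Theorem 5.1** *If $M$ accepts, then every arc of $\mathcal T_M$ has a finite class. If $M$ rejects, then $uv$ is equivalent to a word containing the consecutive letters $tv$.*

**Proof:** Suppose that $M$ rejects. Starting from $uv$, carry out the rest of (R1), then the transfers, and then (R3). The resulting word is equivalent to $uv$ and has top pair $tv$. This proves the second assertion.

For the first, we extend the moves to all stack words. Write $w\to w'$ if $w'$ results from the move that Lemma 5.1 (ii) prescribes for the top pair of $w$, and the triple of that move lies in $\mathcal T_M$. Every stack word has at most one successor. It thus has a unique maximal sequence of steps, its *run*.

Every triple begins with a left letter and ends with a right letter. So a replacement (2) in a stack word takes place at the tops and gives another stack word. According as the triple comes from a push or a pop, the insertion or the deletion is the prescribed move. Thus each replacement is a step in one of its two directions.

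Suppose that the run of $w$ ends at $w^\dagger$. The property of having a run that ends at $w^\dagger$ is preserved by steps in both directions, so it holds throughout $\langle w\rangle$. The top pair after a pop is determined by the triple of that pop. By Lemma 5.1 (iii), therefore, no run has two consecutive pops. It follows that every word of $\langle w\rangle$ has length at most $|w^\dagger|+1$. We have shown that

$$\text{a stack word with a finite run has a finite class.} \tag{7}$$

Now let $M$ accept. Then the run of any word with top pair $tv$ is finite, since it follows the computation of $M$. Consequently the run of any word occurring in (R1) or (R3) is finite.

Let $ab$ be an arc. If its letters lie on the same side, no replacement applies and its class is $\{ab\}$. Otherwise $ab$ is the top pair of some word $w$ occurring in the routines. Suppose that the run of the two-letter word $ab$ is infinite. The same moves apply to $w$. Hence the run of $w$ is infinite and never pops either of its two original tops.

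But the run of $w$ follows the routines. If $w$ occurs in (R2) before the end of that routine, one of its tops is a cell $q[i]$ that is later popped. In every other case $w$ represents an accepting state or occurs in (R1) or (R3), and its run is finite. Either case is a contradiction. So $ab$ has a finite run, and (7) completes the proof. □

## 6 Undecidability of combining model structures

**Theorem 6.1** *Let $\mathcal P$ be any class of distributions that contains all positive distributions or all regular Gaussian distributions. No algorithm decides whether a given consistent family of graphs of the form $[ab][bc]$ is realized by a member of $\mathcal P$.*

**Proof:** Given a machine $M$, compute $\mathcal T_M$. If $M$ accepts, Theorems 5.1 and 4.1 provide both a positive and a regular Gaussian realization. If $M$ rejects, Theorem 5.1 and Lemma 4.1 show that every distribution whose marginals are Markov to these graphs satisfies $u\perp v\mid t$. Since $[tu][uv]$ belongs to the family, there is no realization. A decision algorithm would thus contradict (F). □

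In the rejecting case the edge $uv$ is missing from the independence graph of $(X_t,X_u,X_v)$. So the theorem also holds if we ask only that each given graph be the independence graph of its marginal.

**Corollary 6.1** *For every class $\mathcal P$ as in Theorem 6.1, it is undecidable whether a finite list of statements $a\perp c\mid b$, each on three distinct variables, implies another such statement in $\mathcal P$. For positive distributions the valid implications are not recursively enumerable.*

**Proof:** The statements of $\mathcal T_M$ imply $u\perp v\mid t$ if $M$ rejects, and do not if $M$ accepts. Now apply (F).

For given finite state spaces, the existence of a positive counterexample is a first-order sentence over the real numbers, and is decidable (Tarski, 1951). So the invalid implications are recursively enumerable. If the valid ones were also, the problem would be decidable. □

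In particular, no effective system of inference rules, finite or infinite, is sound and complete for positive distributions.

**Corollary 6.2** *There is no computable function $f$ such that every chain system on $n$ variables that has a positive realization has one with at most $f(n)$ states per variable.*

**Proof:** With such a bound, Tarski's procedure would decide whether a positive realization exists. □

The families above consist of many small graphs. The difficulty persists when the number of graphs is bounded.

**Theorem 6.2** *There is an absolute constant $m_0$ with the following property. For any class $\mathcal P$ containing all positive distributions, realizability in $\mathcal P$ is undecidable for consistent families of at most $m_0$ connected decomposable graphs whose cliques have at most three nodes.*

**Proof:** Say that two triples of $\mathcal T_M$ *conflict* if some triple meets both. By Lemma 5.1, each triple conflicts with fewer than $m_0=9D^2$ others. Color the triples greedily with at most $m_0$ colors so that conflicting triples receive different colors.

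Let $\mathcal F_i$ be the disjoint union of the chains of color $i$. Let $\mathcal G_i$ be $\mathcal F_i$ together with a new node $o$, common to all $i$ and adjacent to every node of $\mathcal F_i$. Then $\mathcal G_i$ is connected and decomposable, and its cliques have three nodes.

For $i\neq j$, each triple of color $i$ meets at most one triple of color $j$, and conversely. The overlap of $\mathcal F_i$ and $\mathcal F_j$ is therefore partitioned in the same way by the components of either graph, into sets of at most two nodes. Hence the $\mathcal G_i$ are consistent.

Suppose that $M$ rejects and that a distribution realizes the $\mathcal G_i$. Applying Lemma 4.1 conditionally on $X_o$ gives $u\perp v\mid\{t,o\}$. This is impossible, since $uv$ is an edge of a graph that contains $t$ and $o$.

Suppose that $M$ accepts. Let $p_i$ be the product of the densities (4) over the triples of color $i$. By (P1) it is faithful to $\mathcal F_i$. By the description of the overlaps, the $p_i$ have the same marginals on them. For small $\varepsilon$, Lemma 2.2 gives a positive vector $X'$ realizing the $\mathcal F_i$. Let $X'_o$ be constant.

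Independently, let $\eta_o$ be a fair random sign. Given $\eta_o$, let the other signs $\eta_a$ be independent, each equal to $\eta_o$ with probability $2/3$. For $\eta$, every statement $A\perp B\mid S$ with $o\in S$ holds. If $o\notin S$, then any two signs outside $S$ have conditional covariance equal to $1/3$ or $1/9$ times the conditional variance of $\eta_o$, which is positive. So no statement with $o\notin S$ and with $A,B$ nonempty holds.

By (P1), the product of $X'$ and $\eta$ is a positive realization of the $\mathcal G_i$. The theorem now follows from (F). □

## 7 Further Discussion and Concluding Remarks

For two structures, and along a junction tree, agreement on overlaps is all that statistical compatibility requires. For general designs there is no effective criterion. The existence of a joint graph on $V$ can be checked by a finite search, but Example 3.1 shows that this test rejects some compatible structures. By Theorem 6.1, replacing joint graphs with a richer class of objects cannot make the test exact as long as their existence remains decidable.

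The undecidability results depend on leaving the state spaces free. For prescribed finite state spaces the problem is decidable by Tarski's procedure. For positive distributions of binary variables, the maps in (3) are scalars. The proof of Theorem 4.1 then shows that a chain system is realizable exactly when its arcs can be given positive lengths satisfying $d_{ab}+d_{bc}=d_{ac}$ on every triple. This is a linear programming problem.

We have not determined the least number of graphs for which realizability is undecidable. By Theorems 3.1 and 6.2 it lies between three and $m_0$, and our $m_0$ is large. The case of three decomposable graphs remains open.

## Appendix: Proofs

**Proof of Theorem 3.2:** Join two variables if they lie in a common $V_i$. By Beeri et al. (1983), the design is acyclic if and only if this graph is chordal and each of its complete sets lies in some $V_i$. So there is a set $W=\{w_1,\dots,w_k\}$ of one of the following kinds.

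(a) $W$ is a chordless cycle with $k\ge4$. In this case put $l=k$ and $Z=\emptyset$.

(b) $W$ is a minimal complete set contained in no $V_i$, so that $k\ge3$. In this case put $l=3$ and $Z=\{w_4,\dots,w_k\}$.

For $1\le j\le l$, with indices read cyclically among $1,\dots,l$, let $W_j=\{w_j,w_{j+1}\}\cup Z$. In both cases every $W_j$ is a maximal member of the collection of traces $V_i\cap W$.

On the double of $W_j$, let $\mathcal F_j$ consist of the path

$$w_j-w_{j+1}-w'_{j+1}-w'_j,$$

with each node in the double of $Z$ joined to all other nodes. This graph is decomposable. Its marginal graph on the double of any proper subset of $W_j$ is complete.

Define $\mathcal G_i$ on the double of $V_i$ as follows. On the double of $V_i\cap W$ it is $\mathcal F_j$ if this trace equals $W_j$, and it is complete if the trace is none of the $W_j$. All other nodes are isolated. If two traces are equal, they carry the same graph. If they differ, both marginal graphs on the double of their intersection are complete. So the family is consistent.

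Suppose that it has a realization, and condition on the variables in the double of $Z$. For almost every value of these variables, Lemma 2.1 gives

$$\operatorname{Aff}(X_{w_j},X_{w_j'})\ \ge\ \operatorname{Aff}(X_{w_{j+1}},X_{w_j'})\ \ge\ \operatorname{Aff}(X_{w_{j+1}},X_{w'_{j+1}})$$

for all $j$. Going around the cycle forces equality throughout. Equality in the second step makes $w_{j+1}$ and $w'_{j+1}$ independent given $w_j'$ and the double of $Z$. These two nodes are adjacent in $\mathcal F_j$, a contradiction. □

**Proof of Lemma 5.1:** We begin with (i). An arc between different sides always goes from left to right. An arc within one side joins a letter to the letter directly above it, in a direction fixed by the side. The possible pairs (lower letter, upper letter) are:

- $(q^*,q[1])$ and $(q[i],q[i+1])$;
- $(p^*,q^*)$ with $\kappa(q)=\kappa(p)+2$;
- $(t,u)$, $(z,v)$, $(v,q_0^*)$, and $(u,q^*)$ with $q$ a successor of $q_0$;
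- $(a,t)$ and $(a,z)$, where $a$ is a letter of a state.

Cell indices are taken modulo $66$ and clocks modulo $6$. Hence no pair in this list has equal entries, and no pair occurs together with its reverse. So $\mathcal T_M$ is a chain system.

For computability, divide the loop of (R2) into blocks numbered $k=0,\dots,n-1$, each ending with a pop. Block $k$ begins with $i=n-k$ and $j=\lceil\beta k/\alpha\rceil$. For given states, its triples depend only on $n\bmod 66$, on $k\bmod 66\alpha$, and on whether it is the first or the last block. Therefore $n$ and $n-66\alpha$ give the same triples when $n\ge132\alpha+2$. The triples of (R3) depend on $n$ only modulo $66$. It thus suffices to carry out the routines for $n\le400$.

A triple involves only extra letters and letters of states within two steps of one another. The extra letters occur only with each other and with letters of $q_0$, of its successors, of rejecting states, and of their predecessors. Each state has $67$ letters, at most two successors and at most two predecessors, and at most twelve states are rejecting. This gives an absolute bound $D$.

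For (ii), consider first the top pairs that contain an extra letter. They prescribe the following pushes.

| Top pair | Letter pushed |
|---|---|
| $az$, with $a$ a letter of a state | $t$ |
| $tz$ | $v$ |
| $tv$ | $u$ |
| $uv$ | $q_0^*$ |
| $u\,q_0^*$ | $q_0[1]$ |
| $u\,q_0[i]$, $1\le i\le 10$ | $q_0[i+1]$ |
| $u\,q_0[11]$ | the marker of the state following $(q_0,11)$ |

Every other top pair consists of a letter of a state $p$ and a letter of a successor $q$ of $p$. The clocks show which state is which.

If the letter of $p$ is its marker, then the word represents some $(q,n)$, and the other top is $q[n]$. This letter shows whether $q$ is accepting, rejecting or active, and it gives $n\bmod6$. These determine what happens next.

If the letter of $p$ is a cell $p[i]$, then the word occurs in the loop of a transfer from $p$ to $q$. The other top is $q[j]$, or $q^*$ when $j=0$. Since $11$ divides $n$, equation (5) gives

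$$e\equiv\alpha j+\beta i\pmod{11}.$$

The top pair determines the right-hand side, and $0\le e<8$ by (6). So it determines $e$, and hence the move.

For (iii), note that $e<\alpha\le\beta$ after a pop. If $i>0$, the next move is therefore a push. If $i=0$, the process either stops or enters (R2) or (R3), each of which begins with a push. □

## References

Beeri, C., Fagin, R., Maier, D. and Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM*, **30**, 479–513.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *The Annals of Statistics*, **21**, 1272–1317.

Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *The Annals of Statistics*, **21**, 2001–2021.

Gurevich, Y. (1966). The word problem for certain classes of semigroups (in Russian). *Algebra i Logika*, **5**, 25–35.

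Gurevich, Y. and Lewis, H. R. (1982). The inference problem for template dependencies. *Information and Control*, **55**, 69–79.

Kellerer, H. G. (1964). Maßtheoretische Marginalprobleme. *Mathematische Annalen*, **153**, 168–198.

Keret, N., Taeb, A. and Shojaie, A. (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.

Kim, S.-H. (n.d.). Towards a statistical foundation in combining structures of decomposable graphical models. Manuscript, Korea Advanced Institute of Science and Technology.

Kim, S.-H. (2006). Properties of Markovian subgraphs of a decomposable graph. In *MICAI 2006: Advances in Artificial Intelligence*. Berlin: Springer.

Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

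Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, **69**, 3493–3510.

Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Massa, M. S. and Lauritzen, S. L. (2010). Combining statistical models. *Contemporary Mathematics*, **516**, 239–259.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Englewood Cliffs, NJ: Prentice-Hall.

Post, E. L. (1947). Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic*, **12**, 1–11.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. New York: McGraw-Hill.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, vol. B, 377–396. Dordrecht: Kluwer.

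Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. Berkeley: University of California Press.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, **7**, 147–163.
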